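\documentclass[pre,amsmath,amssymb,twocolumn]{revtex4}

\def\u{{\bf u}}
\def\e{{\bf e}}
\def\x{{\bf x}}
\def\C{{\bf C}}
\def\M{{\bf M}}
\def\I{{\bf I}}
\def\P{{\bf P}}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\T{{\dagger}}

\begin{document}

\title{Optimal quadratic forms for non-centered Gaussian processes\\
from Jensen's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Among all quadratic forms of a discrete Gaussian process that have a
prescribed mean value, which one has the smallest variance, or the
smallest cumulant moment of a given even order $m$?  Grebenkov answered
this question in 2013 by classifying and comparing the stationary
points of a Lagrange function.  We give a shorter proof.  Up to fixed
factors, the mean and the $m$-th cumulant moment of any quadratic form
are the first and the $m$-th moments of one auxiliary random variable.
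The sharp lower bound is Jensen's inequality for this variable, and the
optimal form is the one that makes it constant.  The argument also
shows that the optimal form is unique, and it covers odd orders for
nonnegative forms.
\end{abstract}

\maketitle

\section{Introduction}

In single-particle tracking, transport parameters often have to be read
from one recorded trajectory.  The usual estimators, such as the time
averaged mean square displacement, are quadratic in the observed
positions, and their fluctuations limit the precision of the
measurement \cite{Qian91,Berglund10,Grebenkov11}.  It is therefore
useful to know how small these fluctuations can be made.

We consider a Gaussian vector $\x\in\R^N$, $N\geq 1$, with an arbitrary
mean $\x^0$ and a positive definite covariance matrix $\C$.  Each real
symmetric matrix $\M$ defines a quadratic form
$\chi=\frac12(\x^\T\M\x)$, whose cumulant moments are denoted by
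$\kappa_n$.  The problem is to minimize $\kappa_m$ over $\M$, for a
given even order $m\geq2$ and a given mean value $\kappa_1\in\R$.

Grebenkov solved this problem first for centered processes
\cite{Grebenkov11} and then in general \cite{Grebenkov13}.  To state
his result, we set $\gamma=(\x^{0,\T}\C^{-1}\x^0)$ and
\begin{equation}
\label{eq:const}
\begin{gathered}
r=\left(\frac{1+\gamma}{1+m\gamma}\right)^{\frac{1}{m-1}},\\
D=N-1+r(1+\gamma),\qquad \lambda=\frac{2\kappa_1}{D}.
\end{gathered}
\end{equation}
{\it Every quadratic form with mean $\kappa_1$ satisfies
\begin{equation}
\label{eq:bound}
\kappa_m\geq\kappa_m^{\rm opt}\equiv(m-1)!\,\kappa_1\lambda^{m-1},
\end{equation}
and the minimum is attained by the matrix
\begin{equation}
\label{eq:Mopt}
\M_{\rm opt}=\lambda\biggl[\C^{-1}
-\frac{1-r}{\gamma}(\C^{-1}\x^0)(\C^{-1}\x^0)^\T\biggr],
\end{equation}
in which the second term is omitted if $\gamma=0$.}
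These are Eqs. (16), (19) and (21) of Ref. \cite{Grebenkov13}, with
$Q=1$.

The original derivation has three stages.  First, stationarity
equations are written for $2N$ spectral variables with two Lagrange
multipliers.  They lead to a polynomial equation of degree $m$, and a
separate analysis shows that only one of its roots is admissible.  This
leaves $N$ candidate solutions, labeled by an integer $Q$, which are
then ranked by differentiating in $Q$ and invoking a further polynomial
inequality.  For $m=2$, the problem is akin to minimum variance
quadratic estimation in linear models, which is a matter of linear
algebra \cite{Pukelsheim76,Kubacek85}.  For general $m$, we know of no
proof other than that of Ref. \cite{Grebenkov13}.

In this paper, all three stages are replaced by one application of
Jensen's inequality \cite{Jensen06}.  The starting point is the same
classical formula for the cumulant moments as in
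Ref. \cite{Grebenkov13}, which we rederive in Sec. \ref{sec:cumulants}.
The proof is given in Sec. \ref{sec:optimal}.  Its tools are standard:
reading weighted power sums as moments is the textbook link between the
inequalities of H\"older and Jensen \cite{Hardy52}, and averaging a
convex function over eigenvalues, with squared overlaps as weights, is
familiar from Peierls' inequality \cite{Peierls38}.  Our contribution
is the choice of an auxiliary random variable to which these tools
apply.

\section{Cumulant moments of quadratic forms}
\label{sec:cumulants}

This section recalls the spectral formula for $\kappa_n$ (see
\cite{Mathai92,Ahmed26} for general accounts).  Let $\u_1,\ldots,\u_N$
be an orthonormal eigenbasis of the symmetric matrix
$\M_\C=\C^{1/2}\M\C^{1/2}$, with eigenvalues $\lambda_q$.  The
coordinates $y_q=(\u_q\cdot\C^{-1/2}\x)$ are independent Gaussian
variables with unit variance and means $c_q=(\u_q\cdot\C^{-1/2}\x^0)$,
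and $\chi=\frac12\sum_q\lambda_qy_q^2$.  Completing the square in the
Gaussian integral gives, for $|s|<1$,
\begin{equation*}
\begin{split}
\ln\bigl\langle e^{sy_q^2/2}\bigr\rangle
&=-\frac12\ln(1-s)+\frac{c_q^2\,s}{2(1-s)}\\
&=\sum_{n=1}^\infty\frac{1+nc_q^2}{2n}\,s^n .
\end{split}
\end{equation*}
We put $s=t\lambda_q$ with small $t$, sum over $q$, and compare with
$\ln\langle e^{t\chi}\rangle=\sum_n\kappa_nt^n/n!$ to obtain
\begin{equation}
\label{eq:kappa}
\kappa_n=\frac{(n-1)!}{2}\sum_{q=1}^N(1+nc_q^2)\,\lambda_q^n .
\end{equation}

\section{Optimal quadratic form}
\label{sec:optimal}

Write $\C^{-1/2}\x^0=\sqrt{\gamma}\,\e$, where $\e$ is a unit vector
(chosen arbitrarily if $\gamma=0$).  The squared overlaps
$p_q=(\u_q\cdot\e)^2$ lie in $[0,1]$ and add up to $1$.  Since
$c_q^2=\gamma p_q$, Eq. (\ref{eq:kappa}) splits as
\begin{equation}
\label{eq:split}
\frac{2\kappa_n}{(n-1)!}
=\sum_q(1-p_q)\lambda_q^n+(1+n\gamma)\sum_qp_q\lambda_q^n .
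\end{equation}

We introduce a random variable $Y$ with two outcomes for each
$q=1,\ldots,N$:
\begin{equation}
\label{eq:Y}
Y=\begin{cases}
\lambda_q & \text{with probability } (1-p_q)/D,\\
\lambda_q/r & \text{with probability } r(1+\gamma)p_q/D .
\end{cases}
\end{equation}
These $2N$ probabilities are nonnegative, and their sum is
$[N-1+r(1+\gamma)]/D=1$ for every matrix $\M$.  The moments of $Y$ are
given by
\begin{equation*}
D\,\E[Y^n]=\sum_q(1-p_q)\lambda_q^n
+\frac{1+\gamma}{r^{n-1}}\sum_qp_q\lambda_q^n .
\end{equation*}
The right-hand side coincides with that of Eq. (\ref{eq:split}) for
$n=1$ and, by the definition of $r$, for $n=m$.  Hence
\begin{equation}
\label{eq:moments}
\kappa_1=\frac D2\,\E[Y],\qquad
\kappa_m=(m-1)!\,\frac D2\,\E[Y^m].
\end{equation}

The constraint on the mean thus reads $\E[Y]=\lambda$.  As $m$ is even,
the function $t\mapsto t^m$ is strictly convex on $\R$.  Jensen's
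inequality then states that $\E[Y^m]\geq\lambda^m$, with equality if
and only if $Y=\lambda$ with probability one.  Therefore
\begin{equation*}
\kappa_m\geq(m-1)!\,\frac D2\,\lambda^m
=(m-1)!\,\kappa_1\lambda^{m-1},
\end{equation*}
which is the bound (\ref{eq:bound}).

To attain it, let $\P=\e\e^\T$ be the orthogonal projector onto $\e$,
and take
\begin{equation}
\label{eq:MC}
\M_\C=\lambda(\I-\P)+r\lambda\P .
\end{equation}
In an eigenbasis with $\u_1=\e$, one has $p_1=1$ and
$\lambda_1=r\lambda$, while $p_q=0$ and $\lambda_q=\lambda$ for $q>1$.
So $Y=\lambda$ with probability one, and Eq. (\ref{eq:moments}) shows
that this form has the prescribed mean and achieves equality.
Multiplying Eq. (\ref{eq:MC}) by $\C^{-1/2}$ on both sides gives the
matrix (\ref{eq:Mopt}).  This completes the proof.

\subsection*{Uniqueness and further properties}

No other matrix is optimal.  Indeed, if $Y=\lambda$ with probability
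one, then for each $q$ one has $\lambda_q=\lambda$ unless $p_q=1$, and
$\lambda_q=r\lambda$ unless $p_q=0$.  Since $|(\I-\P)\u_q|^2=1-p_q$ and
$|\P\u_q|^2=p_q$, it follows that
\begin{equation*}
\begin{split}
\M_\C\u_q&=\lambda_q(\I-\P)\u_q+\lambda_q\P\u_q\\
&=\lambda(\I-\P)\u_q+r\lambda\P\u_q
\end{split}
\end{equation*}
for every $q$, which is Eq. (\ref{eq:MC}).

The parity of $m$ was used only for convexity.  If $\M$ is positive
semidefinite, then $Y\geq0$, and $t\mapsto t^m$ is strictly convex on
$[0,\infty)$ for odd $m\geq3$ as well.  For $\kappa_1\geq0$, the matrix
(\ref{eq:MC}) is itself positive semidefinite.  Consequently,
Eqs. (\ref{eq:bound}, \ref{eq:Mopt}) give the minimum and the unique
minimizer among nonnegative forms for {\it every} integer $m\geq2$.
This answers the problem for odd orders that was suggested in the
conclusion of Ref. \cite{Grebenkov13}.

The other properties of the optimal form found in
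Ref. \cite{Grebenkov13} follow directly.  By Eq. (\ref{eq:split}), its
cumulant moment of any order $n$ is
\begin{equation*}
\frac{(n-1)!}{2}\,\lambda^n\bigl[N-1+r^n(1+n\gamma)\bigr].
\end{equation*}
For a centered process, $r=1$ and $\M_{\rm opt}=(2\kappa_1/N)\C^{-1}$
does not depend on $m$.  Finally, $r(1+\gamma)$ has the logarithmic
derivative $m\gamma/[(1+\gamma)(1+m\gamma)]$ with respect to $\gamma$,
so that $D$ increases without bound.  At fixed $\kappa_1\neq0$, the
minimum $\kappa_m^{\rm opt}\propto D^{1-m}$ thus decreases to zero as
$\gamma$ grows.

\subsection*{Sub-optimal matrix}

Equation (\ref{eq:moments}) also measures how far any given form is
from the optimum.  For $m=2$ and $\kappa_1\neq0$, it reads
\begin{equation}
\label{eq:excess}
\frac{\kappa_2}{\kappa_2^{\rm opt}}=1+\frac{{\rm Var}(Y)}{\lambda^2}.
\end{equation}
As an illustration, take the sub-optimal matrix
$\M_{\rm sub}=\ell\,\C^{-1}$ of Ref. \cite{Grebenkov13}, with
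$\ell=2\kappa_1/(N+\gamma)$.  Then $Y$ equals $\ell$ or $\ell/r$, with
probabilities $(N-1)/D$ and $r(1+\gamma)/D$.  Using
$r=(1+\gamma)/(1+2\gamma)$ and $D\lambda=\ell(N+\gamma)$, we find
\begin{equation}
\frac{\kappa_2^{\rm sub}}{\kappa_2^{\rm opt}}
=1+\frac{(N-1)\gamma^2}{(1+2\gamma)(N+\gamma)^2},
\end{equation}
in agreement with the difference of variances computed there.  Since
$\gamma^2/(1+2\gamma)\leq\gamma/2$ and $(N+\gamma)^2\geq4N\gamma$, this
ratio is always below $9/8$.  It tends to $9/8$ when
$\gamma=N\to\infty$.

\section*{Conclusion}

We gave a direct proof of Grebenkov's formulas for the optimal
quadratic form of a discrete Gaussian process, valid for all
dimensions, mean vectors, positive definite covariance matrices and
even orders.  Each eigenvalue of $\M_\C$ is shared between the
direction of $\C^{-1/2}\x^0$ and its orthogonal complement.  The two
shares carry total weights $1$ and $N-1$, whatever the eigenvectors
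are, so that no optimization over eigenvectors is needed.  After the
first share is rescaled, the lower bound is the inequality
$\E[Y^m]\geq(\E[Y])^m$, and its equality case determines the optimal
matrix.

\end{document}
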